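# A NESTED BALL PROOF OF MARINOV'S CONVERGENCE THEOREM FOR NONSMOOTH GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Marinov's theorem on the procedure
$$0\in f(x_k)+F(x_{k+1})$$
near a solution $x^*$ of $0\in f(x)+F(x)$. The maps act from a Banach space to a normed space, $f$ is $K$-Lipschitz near $x^*$, and $F$ has closed graph. The map
$$[f(x^*)+g(\cdot)-g(x^*)+F(\cdot)]^{-1}$$
is Aubin continuous at $(0,x^*)$ with constant $M$, where $g$ is continuously differentiable near $x^*$ and $\|\nabla g(x^*)\|\le p<1/M$. For every $c$ with $MK/(1-Mp)<c<1$, each point close enough to $x^*$ starts a sequence of iterates that converges Q-linearly to $x^*$ with ratio at most $c$. The proof arranges Graves's iteration as a single chain of nested balls. It uses only the mean value inequality and Cantor's intersection theorem.

2020 *Mathematics Subject Classification:* 47H04, 49J53, 65K10.

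*Key words:* Generalized equation, Aubin continuity, linear convergence, nested balls.

## 1. Introduction

Let $X$ be a Banach space, $Y$ a normed space, $f:X\to Y$ a function and $F:X\to 2^Y$ a set-valued map. This note concerns the problem
$$\text{find}\quad x\in X\quad\text{with}\quad 0\in f(x)+F(x). \tag{1}$$
This model is due to S. M. Robinson (see [14]). It includes equations, systems of inequalities and variational inequalities.

For smooth $f$, A. L. Dontchev [5] obtained local quadratic convergence of the Newton scheme
$$0\in f(x_k)+\nabla f(x_k)(x_{k+1}-x_k)+F(x_{k+1}) \tag{2}$$
from the Lipschitz continuity of $\nabla f$ and the Aubin continuity of $(f+F)^{-1}$. M. H. Geoffroy and A. Piétrus [8] replaced the linearization in (2) by a point-based approximation. R. T. Marinov [12] assumed only that $f$ is Lipschitz and considered the method
$$0\in f(x_k)+F(x_{k+1}),\qquad k=0,1,\dots \tag{3}$$
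In the setting of the abstract, with $\nabla g$ Lipschitz, his main result [12, Theorem 4.1] gives locally Q-linearly convergent iterates for each ratio $c$ with $2MK/(1-Mp)<c<1$.

The difficulty is to solve (3) for $x_{k+1}$ within a prescribed distance of $x^*$. Marinov extends Rheinboldt's majorant theorem to set-valued maps and treats the associated difference equation by a first integral. He then applies this theory through a second-order estimate of $g$ and the root of a quadratic equation.

Shorter routes follow from general results. One can apply the set-valued contraction principle of A. L. Dontchev and W. W. Hager [6] to an auxiliary map, as in the proof of [3, Theorem 4.1]. One can also quote the extended Lyusternik–Graves theorem [7, Theorem 5E.1], which already yields the bound $MK/(1-Mp)$. See [2, 10] for the approach to such theorems through regularity criteria and Ekeland's principle, and [2, Section 5] for an application to Newton-type methods. On both routes the construction of $x_{k+1}$ is left inside the quoted result.

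The closest argument to ours is the direct iteration of L. M. Graves [9], reproduced in [10, Theorem 1.5], and our correction step is his. In its usual form the iteration carries a regularity constant and a Lipschitz constant. Geometric sums are then used for three purposes: to keep the points where the hypotheses hold, to prove that they converge, and to locate their limit. We first rescale the norm of $Y$, so that the construction depends on a single number $\theta\in(0,1)$. One inclusion between consecutive balls then serves all three purposes. No series, auxiliary fixed point problem, variational principle or passage from Aubin continuity to metric regularity is needed.

Bounding a step by the decrease of a scalar quantity is also an old idea. It underlies Kantorovich's majorizing sequences, V. Pták's nondiscrete induction [13], the systems of balls of A. V. Dmitruk, A. A. Milyutin and N. P. Osmolovskii [4], and the estimates of P. Q. Khanh, A. Y. Kruger and N. H. Thao [11, Section 2]. Our contribution is the shortened argument. We claim neither a new existence principle nor priority for the better constant.

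Section 2 recalls the facts that we use, and Section 3 contains the whole proof. Section 4 shows that the bound on $c$ is exact and that the completeness of $X$ cannot be dropped.

We write $B_r(x)$ for the closed ball with centre $x$ and radius $r\ge0$. We put $\operatorname{dist}(x,A)=\inf_{a\in A}\|x-a\|$, with $\inf\emptyset=+\infty$, and $F^{-1}(y)=\{x: y\in F(x)\}$.

## 2. Preliminaries

The following notion goes back to J.-P. Aubin [1].

**Definition 2.1.** *A map $\Gamma:Y\to2^X$ is Aubin continuous with constant $M>0$ at a point $(\bar w,\bar u)$ of its graph if there are neighborhoods $U$ of $\bar u$ and $W$ of $\bar w$ such that*
$$\operatorname{dist}(u,\Gamma(w'))\le M\|w'-w\|\qquad\text{for all } w,w'\in W,\ u\in\Gamma(w)\cap U.$$

If $M<1$, then for such $w,w',u$ there exists $u'\in\Gamma(w')$ with $\|u'-u\|\le\|w'-w\|$. Indeed, if $w'=w$ we take $u'=u$, and otherwise $\operatorname{dist}(u,\Gamma(w'))<\|w'-w\|$.

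We use two textbook facts.

* *Mean value inequality.* A map between normed spaces whose Fréchet derivative exists and has norm at most $\theta$ on a ball is $\theta$-Lipschitz on that ball.
* *Cantor's theorem.* In a Banach space, a decreasing sequence of closed balls with radii tending to zero has a common point.

## 3. Local convergence of method (3)

Let $x^*$ be a solution of (1). Our assumptions involve a function $g:X\to Y$ and constants $K,p\ge0$ and $M>0$.

(A1) $\|f(x)-f(x^*)\|\le K\|x-x^*\|$ for all $x$ near $x^*$.

(A2) The graph of $F$ is closed.

(A3) The inverse of $P(\cdot)=f(x^*)+g(\cdot)-g(x^*)+F(\cdot)$ is Aubin continuous at $(0,x^*)$ with constant $M$.

(A4) $g$ is Fréchet differentiable near $x^*$, and $\nabla g$ is continuous at $x^*$.

(A5) $\|\nabla g(x^*)\|\le p<1/M$.

**Theorem 3.1.** *Let $X$ be a Banach space, $Y$ a normed space and $x^*$ a solution of* (1). *Assume* (A1)–(A5), *and let*
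$$\frac{MK}{1-Mp}<c<1. \tag{4}$$
*Then there is $\delta>0$ such that every $x_0\in B_\delta(x^*)$ starts a sequence $\{x_k\}$ satisfying* (3) *and*
$$\|x_{k+1}-x^*\|\le c\|x_k-x^*\|,\qquad k=0,1,\dots \tag{5}$$

Theorem 4.1 of [12] is the special case in which $f$ and $\nabla g$ are Lipschitz near $x^*$ and $c>2MK/(1-Mp)$.

We prepare the proof by normalizing the data. Replacing $f$, $g$, $F$ by $f-f(x^*)$, $g-g(x^*)$, $F+f(x^*)$ changes neither (3) nor $P$. After a translation in $X$ we may therefore assume
$$x^*=0,\qquad f(0)=g(0)=0\in F(0),\qquad P=g+F.$$

By (4) we have $M(p+K/c)<1$. Choose $m>M$ with $m(p+K/c)<1$, and multiply the norm of $Y$ by $m$. This turns $M,p,K$ into $M/m,\,mp,\,mK$ and does not affect (3) or (5). So we may also assume that $M<1$ and $p+K/c<1$.

Fix $\theta$ with $p<\theta<1-K/c$; then $0<\theta<1$. Choose $\delta>0$ so small that the following hold.

(a) $\|f(x)\|\le(1-\theta)c\|x\|$ for all $x\in B_\delta(0)$.

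(b) $g$ is $\theta$-Lipschitz on $B_\delta(0)$.

(c) If $u\in B_\delta(0)$, $w,w'\in B_{3\delta}(0)$ and $w\in P(u)$, then there is $u'\in X$ with $w'\in P(u')$ and $\|u'-u\|\le\|w'-w\|$.

Here (a) comes from (A1), and (b) from (A4), (A5) and the mean value inequality. Property (c) comes from (A3) and the observation after Definition 2.1.

**Proposition 3.2.** *With these normalizations, for every $x\in B_\delta(0)$ there is $z\in X$ such that $0\in f(x)+F(z)$ and $\|z\|\le c\|x\|$.*

**Proof of Proposition 3.2.** Put $y=-f(x)$ and $r_n=\theta^nc\|x\|$. We construct decreasing balls $B_{r_n}(u_n)$ and points $v_n$ such that
$$v_n\in F(u_n),\qquad \|v_n-y\|\le(1-\theta)r_n. \tag{6}$$
By (a) we can start with $u_0=0$ and $v_0=0$. The first ball lies in $B_\delta(0)$.

Suppose the construction has reached the index $n$. Each of $y$, $v_n-y$ and $g(u_n)$ has norm at most $\delta$. Hence (c) applies to $u=u_n$, $w=v_n+g(u_n)$ and $w'=y+g(u_n)$. It gives a point $u_{n+1}$ with
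$$v_{n+1}:=y+g(u_n)-g(u_{n+1})\in F(u_{n+1}),\qquad \|u_{n+1}-u_n\|\le(1-\theta)r_n=r_n-r_{n+1}.$$
Thus $B_{r_{n+1}}(u_{n+1})\subset B_{r_n}(u_n)\subset B_\delta(0)$, and (b) yields
$$\|v_{n+1}-y\|\le\theta\|u_{n+1}-u_n\|\le(1-\theta)r_{n+1}.$$
This completes the construction.

By Cantor's theorem the balls have a common point $z$. Since $r_n\to0$, we have $(u_n,v_n)\to(z,y)$, so $y\in F(z)$ by (6) and (A2). Since $z$ lies in the first ball, $\|z\|\le c\|x\|$. □

**Proof of Theorem 3.1.** Given $x_k\in B_\delta(0)$, let $x_{k+1}$ be the point $z$ that Proposition 3.2 provides for $x=x_k$. Then (3) and (5) hold. As $c<1$, the point $x_{k+1}$ again lies in $B_\delta(0)$, so the step can be repeated indefinitely. □

## 4. Two examples

The first example shows that the left inequality in (4) cannot be relaxed, even to allow equality.

**Example 4.1.** Let $X=Y=\mathbf R$, $M,K>0$ and $0\le p<1/M$. Put $a=1/M-p$ and
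$$f(x)=-Kx,\qquad g(x)=px+x^2,\qquad F(x)=\{ax-x^2\}.$$
Then $x^*=0$ solves (1), $P(x)=\{x/M\}$, and (A1)–(A5) hold. If $x_0>0$ and $x_1$ satisfies (3), then $ax_1=Kx_0+x_1^2$. Hence $x_1\ne0$ and
$$x_1>\frac Ka\,x_0=\frac{MK}{1-Mp}\,x_0 .$$

The proof uses completeness only through Cantor's theorem. The second example shows that some use of it is unavoidable, even under the stronger hypotheses of [12].

**Example 4.2.** Let $X=Y$ be the incomplete space of finitely supported real sequences with the $\ell^1$ norm. Let $S$ be the right shift and $e_1=(1,0,0,\dots)$. Put
$$f(x)=-\tfrac14\|x\|e_1,\qquad g(x)=\tfrac14Sx,\qquad F(x)=\{x-\tfrac14Sx\}.$$
Then $x^*=0$ solves (1) and $P$ is the identity. Conditions (A1)–(A5) hold with $M=1$ and $K=p=1/4$. Moreover, $f$ is $K$-Lipschitz, $\nabla g$ is constant, and $2MK/(1-Mp)=2/3<1$. However, for $x_0\ne0$ the inclusion (3) forces the $j$-th coordinate of $x_1$ to equal $4^{-j}\|x_0\|$ for every $j\ge1$. No element of $X$ has these coordinates.
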